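# A Direct Proof of the Interior-Facility Property of Nice Mechanisms for Two-Facility Game on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing two facilities on the real line for $n$ agents, each of whom pays her distance to the nearer facility. A mechanism without money is called nice if it is deterministic, strategy-proof, and has a bounded approximation ratio for social cost.

Lu, Luo and Zhang proved that, for $n\ge5$, a nice mechanism never places two distinct facilities strictly between the leftmost and the rightmost agent. Their proof rests on two characterization theorems of Fotakis and Tzamos. In this paper, we give a short proof from the definitions that uses neither theorem.

The proof gives a stronger statement: for every nice mechanism with $n\ge4$ agents, there is one fixed agent such that any facility strictly between the extreme reports is at her location. The linear lower bound on consistency for deterministic strategy-proof mechanisms with prediction and bounded robustness follows. In an appendix we also deduce the Fotakis–Tzamos characterization, for $n\ge4$.

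## 1 Introduction

The facility game is a basic model of mechanism design without money. Agents report where they are, and the government uses these reports to decide where to build public facilities.

The two sides want different things. The government wants a small social cost, which is the sum of the agents' distances to their nearest facilities. An agent cares only about her own distance, and will lie if lying shortens it. We therefore ask for strategy-proof mechanisms, under which lying never helps, and compare their social cost with the optimum. This paper concerns two facilities on a line and *nice* mechanisms, that is, deterministic strategy-proof mechanisms with a bounded approximation ratio.

### 1.1 Characterization of strategy-proof mechanisms

For one facility and single-peaked preferences, Moulin [7] described the strategy-proof rules in terms of generalized medians. For two facilities and $n\ge5$ agents, Fotakis and Tzamos [2] showed that a nice mechanism either selects the leftmost and rightmost reports, or has a dictator, an agent who always receives a facility at her report.

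Call a facility *interior* if it lies strictly between the leftmost and rightmost reports. The main theorem of Lu, Luo and Zhang [4, Theorem 1] says that a nice mechanism for $n\ge5$ agents never outputs two distinct interior facilities.

Their deduction is brief, but it invokes both the characterization above and the classification of nice mechanisms on 3-location profiles from [2]. The difficulty lies in those two results. Fotakis and Tzamos first describe the mechanism on well-separated three-agent profiles by median rules with thresholds. They determine the possible thresholds and how they depend on the isolated agent, and so classify the three-agent mechanisms. They then pass to coalitions, and finally to general profiles by induction. We know of no earlier proof of the theorem of [4] that avoids this chain.

We replace the whole chain by a direct argument. For an ordered partition of the agents into three groups, we ask only whether the facilities always go to the two outer groups. We never need to determine the output when the answer is no. One lemma about two nearby groups (Lemma 3) yields three rules for this yes-or-no question (Lemmas 4–6). For $n\ge4$, these rules single out an agent at whose location every interior facility must lie.

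### 1.2 Mechanism design with prediction

A mechanism may also receive a prediction of the agents' locations. Xu and Lu [9] asked whether a deterministic strategy-proof mechanism can have ratio $o(n)$ when the prediction is correct, and a bounded ratio when it is not. Lu, Luo and Zhang [4] used their theorem to answer this negatively. Section 4 includes their short deduction, so that this result also has a proof from the definitions.

### 1.3 Related works

Procaccia and Tennenholtz [8] showed that the leftmost-rightmost mechanism is strategy-proof with ratio $n-2$. Lu, Sun, Wang and Zhu [5] proved a linear lower bound for deterministic mechanisms, which Fotakis and Tzamos [2] raised to $n-2$ for $n\ge5$. Constant ratios are possible with randomization [5, 6], or with approximate strategy-proofness and facilities placed off the line [3].

Several of our tools come from these works, although we prove everything we use. Lemmas 1 and 2 are the standard facts on partial group strategy-proofness and image sets from [5]. Image sets go back to the option sets of social choice theory [1]. Placing a group near the end of a hole in its image set is a technique of [5, 2].

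The closest arguments are those of Fotakis and Tzamos. Lemma 3 is a variant of their results on pushing a pair of nearby agents [2, Propositions 2.2–2.4]. Lemmas 4 and 5 are weak consequences of their three-agent theorem, which we prove directly. Transferring agents between groups [2, Lemma 5.1] and narrowing the middle group to one agent are also ideas from their proof.

Our simplification has two sources. We prove Lemma 3 in a form that allows the remaining agents to occupy several locations, so the same lemma handles the four-group argument of Lemma 6. We also show that the weak Lemmas 4 and 5 can take the place of a classification.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents, and let $\mathbf x\in\mathbb R^n$ denote a location profile. A deterministic mechanism $f$ outputs facilities $f(\mathbf x)=\{l_1,l_2\}$, possibly with $l_1=l_2$. An agent at $z$ pays $\operatorname{dist}(z,f(\mathbf x))$, where $\operatorname{dist}(z,X)=\inf_{l\in X}|z-l|$.

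The social cost $SC(f,\mathbf x)$ is the sum of these costs, and $OPT(\mathbf x)$ is the least social cost of any two facilities. The approximation ratio is *bounded* if there is a finite $\gamma\ge1$, possibly depending on $n$, such that $SC(f,\mathbf x)\le\gamma\, OPT(\mathbf x)$ for all $\mathbf x$.

**Definition 1 (strategy-proofness).** A mechanism $f$ is strategy-proof if, for all $\mathbf x$, $i$ and $x_i'$,
$$\operatorname{dist}(x_i,f(\mathbf x))\le \operatorname{dist}(x_i,f(x_i',\mathbf x_{-i})).$$

From now on $f$ is nice. We assume neither anonymity nor the scale-freeness that is a standing convention in [4]. The mechanism $\mathbf x\mapsto-f(-\mathbf x)$ is also nice, so every statement below has a mirror image with left and right exchanged.

A *group* is a nonempty set of agents who report a common location. It is *covered* if a facility is exactly at that location.

Put $K=\gamma n$. We use the approximation ratio only through the following fact:
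$$\begin{gathered}\text{if all reports lie in the union of a point and an interval of length }w,\\ \text{then every agent pays at most }Kw.\end{gathered}\tag{1}$$
This holds because such a profile has $OPT\le nw$. In particular, everyone is covered when there are at most two locations.

A *partition* is an ordered partition $(A,B,C)$ of $N$ into three groups. When the partition is clear, $(a,b,c)$ denotes the profile $(a:A,\ b:B,\ c:C)$.

**Definition 2 (extremal partition).** A partition $(A,B,C)$ is *extremal* if $f(a,b,c)=\{a,c\}$ whenever $a<b<c$.

## 3 Property of Nice Mechanisms for Two-Facility Game on a Line

We first state the result and show that it contains the theorem of [4].

**Theorem 1.** *Let $f$ be a nice mechanism for $n\ge4$ agents. There is an agent $t$ such that, for every profile $\mathbf x$, every $l\in f(\mathbf x)$ with $\min\mathbf x<l<\max\mathbf x$ equals $x_t$.*

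**Corollary 1 ([4, Theorem 1] for $n\ge5$).** *Let $f$ be a nice mechanism for $n\ge4$ agents, and let $f(\mathbf x)=\{l_1,l_2\}$. Then $l_1=l_2$, or some facility is at most $\min\mathbf x$ or at least $\max\mathbf x$. Moreover, if $f$ has a dictator $j$, then every interior facility is at $x_j$.*

*Proof.* If both facilities are interior, both equal $x_t$. A dictator must be $t$, as we see from a profile of distinct locations in which she is neither leftmost nor rightmost. ∎

The proof of Theorem 1 starts from two standard lemmas.

**Lemma 1 ([5]).** *If $\mathbf y$ is obtained from $\mathbf x$ by moving some agents to $z$, then $\operatorname{dist}(z,f(\mathbf y))\le\operatorname{dist}(z,f(\mathbf x))$. In particular, moving agents to a facility keeps that facility.*

*Proof.* When one agent $i$ moves, this is strategy-proofness for the true location $z$ and the false report $x_i$. Move the agents one at a time. ∎

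**Lemma 2 ([5, 2]).** *Fix the reports outside a group $S$. Let $F(s)$ be the output when $S$ reports $s$, and call $I=\bigcup_sF(s)$ the image set of $S$. Then $\operatorname{dist}(s,F(s))=\operatorname{dist}(s,I)$ for all $s$, and $I$ is unbounded in both directions.*

*If $S$ is uncovered at $s$, and $u\in I$ with $u>s$, then there is $r\in(s,u]$ such that, for all small $\varepsilon>0$, the output $F(r-\varepsilon)$ contains $r$ and leaves $S$ uncovered.*

*Proof.* Lemma 1 gives $\operatorname{dist}(s,F(s))\le\operatorname{dist}(s,F(s'))$ for all $s'$, which is the identity. By (1) this distance is bounded independently of $s$, so $I$ is unbounded in both directions.

The identity also shows that $I$ is closed, and that $S$ is covered exactly at the points of $I$. Take $r=\min(I\cap[s,u])$. Then $r>s$, and for $0<\varepsilon<(r-s)/2$ the unique point of $I$ nearest to $r-\varepsilon$ is $r$. ∎

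The next lemma is the main step. It concerns two groups that must share a facility whenever they are close. If the left group is uncovered once, then the right group is covered everywhere further left.

**Lemma 3.** *Fix the reports outside two disjoint groups $A$ and $B$, and let $F(a,b)$ be the output when they report $a$ and $b$. Given $m\in\mathbb R$ and $\delta>0$, call $(a,b)$ close if $a\le b\le m$ and $b-a\le\delta$. Suppose that*

*(i) $s\in F(s,s)$ for all $s\le m$;*

*(ii) $F(a,b)$ has a facility to the right of $m+\delta$ for every close pair $(a,b)$.*

*If $A$ is uncovered at $(a_0,m)$ for some $a_0<m$, then $B$ is covered at $(a,b)$ whenever $a\le b\le a_0$.*

*Proof.* At a close pair $(a,b)$, either group could obtain a facility at the other's location by joining it, by (i). So each pays at most $b-a$, by Lemma 1. The facility in (ii) is further away than this. Hence the other facility, which we call $g(a,b)$, is within $b-a$ of both groups:
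$$a\le g(a,b)\le b.\tag{2}$$
Call $z\le m$ an *$A$-point* if $g(z,s)=z$ for every close pair $(z,s)$. Call it a *$B$-point* if $g(s,z)=z$ for every close pair $(s,z)$.

*Claim. Let $a<b\le m$. If $A$ is uncovered at $(a,b)$, then $(a,b]$ contains a $B$-point. If $B$ is uncovered at $(a,b)$, then $[a,b)$ contains an $A$-point.*

Suppose $A$ is uncovered. With $B$ at $b$, the image set of $A$ contains $b$, by (i). Lemma 2 gives $r\in(a,b]$ with $r\in F(r-\varepsilon,b)$ for all small $\varepsilon>0$. Moving $B$ to $r$ keeps this facility, so $g(r-\varepsilon,r)=r$. Thus, with $B$ at $r$, the group $A$ is uncovered at all points just to the left of $r$.

Suppose some close pair $(s,r)$ had $u=g(s,r)<r$. Then $u\ge s$, and $u$ is in the image set of $A$ when $B$ is at $r$. The mirror image of Lemma 2 gives $l\in[u,r)$ with $l\in F(l+\varepsilon,r)$ for small $\varepsilon>0$. The pair $(l+\varepsilon,r)$ is close, so this contradicts (2). Hence $r$ is a $B$-point.

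The second half of the claim follows by the same argument with the groups and the directions exchanged, using the other inequality in (2).

At a close pair with $a<b$, at most one of the two groups is covered. By the claim, the $A$-points and $B$-points together are therefore dense in $(-\infty,m]$.

Now suppose $B$ is uncovered at some $(a,b)$ with $a\le b\le a_0$. Then $a<b$ by (i), and the claim gives an $A$-point $l<a_0$. The hypothesis on $(a_0,m)$ gives a $B$-point $r>a_0$. By density, choose $l=z_0<z_1<\dots<z_k=r$ with steps at most $\delta$, each $z_j$ being an $A$-point or a $B$-point. For the first $j\ge1$ such that $z_j$ is a $B$-point, $z_{j-1}$ is an $A$-point. Then $z_{j-1}=g(z_{j-1},z_j)=z_j$, a contradiction. ∎

We now derive the three rules for extremal partitions.

**Lemma 4.** *Suppose $(A,B,C)$ is not extremal. Then:*

*(a) $A$ is uncovered at some profile with $a<b<c$, and so is $C$;*

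*(b) there is $p$ such that, for all sufficiently large $c$, the group $B$ is covered at $(a,b,c)$ whenever $a\le b\le p$.*

*Proof.* Suppose $A$ is uncovered at $(a_0,b_0,c_0)$, where $a_0<b_0<c_0$. Fix $C$ at $c_0$, put $m=b_0$, and choose $\delta>0$ with $(K+1)\delta<c_0-b_0$. Conditions (i) and (ii) of Lemma 3 follow from (1), so
$$B\text{ is covered at }(a,b,c_0)\text{ whenever }a\le b\le a_0.\tag{3}$$
For $a<a_0$, the profile $(a,a_0,c_0)$ thus has a facility at $a_0$. By (1), it also has a facility within $K(c_0-a_0)$ of $a$. So $C$ is uncovered there for all sufficiently negative $a$.

In mirror image, if $C$ is uncovered at $(a_1,b_1,c_1)$ with $a_1<b_1<c_1$, then $A$ is uncovered at $(a_1,c_1,c)$ for all sufficiently large $c$.

Since the partition is not extremal, one of $A$ and $C$ is uncovered somewhere. Hence both are, which proves (a). Applying (3) to the profiles $(a_1,c_1,c)$ proves (b) with $p=a_1$. ∎

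**Lemma 5.** *At least one of the partitions $(A,B,C)$ and $(B,A,C)$ is extremal.*

*Proof.* Suppose neither is. By Lemma 4(b), there are $p<c$ such that $F(a,b)=f(a:A,\ b:B,\ c:C)$ contains $\max\{a,b\}$ for all $a,b\le p$. If also $0<K|a-b|<c-p$, then (1) puts the other facility to the right of $p$. For such $a$ and $b$,
$$\min\{a,b\}\notin F(a,b).\tag{4}$$

Fix $B$ at $p$. By (4), $A$ is uncovered just to the left of $p$. Its image set is unbounded below, so the mirror image of Lemma 2 gives $l<p$ with $l\in F(l+\varepsilon,p)$ for all small $\varepsilon>0$. Moving $B$ to $l$ gives $l\in F(l+\varepsilon,l)$, contradicting (4). ∎

**Lemma 6.** *Let $N$ be divided into four groups $A,B,C,D$. If $(A\cup B,C,D)$ and $(A,B,C\cup D)$ are extremal, then so is $(A,B\cup C,D)$.*

*Proof.* Write $(a,b,c,d)$ for the reports of the four groups, and fix $c<d$. The first hypothesis gives $s\in f(s,s,c,d)$ for all $s<c$.

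For $a\le b<c$ we have $c\in f(a,b,c,c)$, by the second hypothesis, or by (1) if $a=b$. By Lemma 1, $D$ pays at most $d-c$ at $(a,b,c,d)$. So this profile has a facility in $[c,\infty)$. Lemma 3 therefore applies to $A$ and $B$, with any $m<c$ and $0<\delta<c-m$.

Suppose $A$ is uncovered at $(a_0,m,c,d)$ with $a_0<m<c$. Then, for every $a<a_0$, the profile $(a,a_0,c,d)$ has one facility at $a_0$ and the other in $[c,\infty)$. So $A$ pays $a_0-a$, which violates (1) as $a\to-\infty$. Hence $A$ is covered whenever $a<b<c<d$. The hypotheses are symmetric, so $D$ is covered as well:
$$f(a,b,c,d)=\{a,d\}\qquad\text{whenever }a<b<c<d.\tag{5}$$

If $(A,B\cup C,D)$ were not extremal, Lemma 4(b) would give $a<b<d$ with $b\in f(a,b,b,d)$. By Lemma 1, $C$ would pay at most $\varepsilon$ at $(a,b,b+\varepsilon,d)$. For small $\varepsilon>0$ this contradicts (5). ∎

We can now prove the theorem.

*Proof of Theorem 1.* Suppose a facility $l\in f(\mathbf x)$ satisfies $x_i<l<x_j$. Moving every agent except $i$ and $j$ to $l$ keeps this facility. Therefore
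$$(\{i\},\ N\setminus\{i,j\},\ \{j\})\text{ is not extremal.}\tag{6}$$
If all partitions are extremal, there are thus no interior facilities, and any $t$ will do.

Otherwise, take a non-extremal partition whose middle group is as small as possible. If this group could be split in two, Lemma 6 would give a non-extremal partition with a smaller middle group. So it consists of a single agent $t$.

We claim that no partition with middle group $\{t\}$ is extremal. Suppose $(A,\{t\},C)$ is extremal, and transfer one agent from one outer group to the other, leaving both nonempty. By Lemma 1, the receiving group is still covered at every profile with $a<b<c$. By Lemma 4(a), the new partition is extremal.

Such transfers connect all partitions with middle group $\{t\}$. Indeed, the right group can be shrunk to one of its members, or grown from one. It can also pass from $\{i\}$ to $\{j\}$ through $\{i,j\}$, because $n\ge4$ leaves an agent in the left group. So all these partitions would be extremal, contrary to the choice of $t$. This proves the claim.

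Finally, suppose some profile $\mathbf x$ has an interior facility $l\ne x_t$. By symmetry, assume $x_t<l<x_j$ for some agent $j$, and put $R=N\setminus\{t,j\}$. The partition $(\{t\},R,\{j\})$ is not extremal by (6), and $(R,\{t\},\{j\})$ is not extremal by the claim. This contradicts Lemma 5. ∎

## 4 Two-Facility Game with Prediction

A mechanism with prediction receives, besides the reports, a predicted profile that the agents cannot influence. Its *consistency* is its approximation ratio when the prediction equals the true profile. Its *robustness* is its ratio over all predictions. The following consequence of Corollary 1, and the shape of the profile used to prove it, are from [4, Theorem 2].

**Theorem 2.** *Let $n\ge4$. If a deterministic mechanism with prediction is strategy-proof for every prediction and has bounded robustness, then its consistency is at least $\lfloor n/2\rfloor/2$.*

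*Proof.* Put $k=\lfloor n/2\rfloor$. Let $\mathbf x$ have one agent at $0$, $k-1$ agents at $1$, $n-k-1\ge k-1$ agents at $2n-1$, and one agent at $2n$. Then $OPT(\mathbf x)\le2$. Fixing the prediction to be $\mathbf x$ gives a nice mechanism, so Corollary 1 applies. It suffices to show that the social cost at $\mathbf x$ is at least $k$.

If the facilities coincide, the two extreme agents together pay at least $2n$. Otherwise, suppose $l_1\le0$; the case of a facility at or beyond $2n$ is symmetric. If $l_2\le n$, the agent at $2n$ pays at least $n$. If $l_2>n$, each agent at $1$ pays at least $1$, and the agents at $2n-1$ and $2n$ together pay at least $1$. In each case the total is at least $k$. ∎

## 5 Conclusion

We proved from the definitions that, for a nice mechanism with $n\ge4$ agents, every interior facility is at the location of one fixed agent. This gives the theorem of Lu, Luo and Zhang without first classifying nice mechanisms. Appendix A shows that the dependence can be reversed: the dictator characterization follows from Theorem 1 and its proof.

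These results are necessary conditions. They do not settle the question, raised in [4], of exactly which rules for the second facility make a mechanism with a dictator nice.

## Appendix A: Deducing the Fotakis–Tzamos Characterization

Nothing above depends on this appendix. For $n\ge5$, the following theorem is due to Fotakis and Tzamos [2, Theorem 3.1], who also show that it fails for $n=3$.

**Theorem 3.** *Let $f$ be a nice mechanism for $n\ge4$ agents. Either $f(\mathbf x)=\{\min\mathbf x,\max\mathbf x\}$ whenever $\min\mathbf x<\max\mathbf x$, or $f$ has a unique dictator.*

*Proof.* We distinguish two cases.

**Case 1: All partitions are extremal.** By (6), no profile has an interior facility. We show that both extreme groups are covered, by induction on the number of distinct locations. For two locations this is (1).

With more locations, let $S$ be the set of leftmost agents, and let $u$ be the next occupied location. By induction, $S$ obtains a facility at $u$ by reporting $u$. If $S$ were uncovered, Lemma 2 would give a profile with $S$ at $r-\varepsilon$ and a facility at $r\le u<\max\mathbf x$. That facility would be interior. So $S$ is covered, and by symmetry so are the rightmost agents.

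**Case 2: Some partition is not extremal.** Let $t$ be the agent from the proof of Theorem 1, and fix any partition $(A,\{t\},C)$. That proof shows that it is not extremal. We first show that $t$ is covered at $(a,b,c)$ whenever $a<b<c$.

For fixed $a<c$, agent $t$ is covered either at every $b\in(a,c)$ or at none. Otherwise, Lemma 2 or its mirror image would give an interior facility away from $t$, contrary to Theorem 1. Call the pair $(a,c)$ *good* in the first case.

Fix $b<c$, and let $a$ range over the interval given by $0<K(b-a)<c-b$.

- If $(a,c)$ is good, one facility is at $b$, and (1) puts the other to the right of $b$. So $A$ pays $b-a$.
- If $(a,c)$ is not good, $t$ still pays at most $b-a$, since she could join $A$. So there is a facility in $[a,c)$ other than $b$. By Theorem 1 it is at $a$, and $A$ pays $0$.

The cost of $A$ is its distance to its image set, so it is continuous in $a$. The same alternative therefore holds on the whole interval. As $b$ varies, these open intervals cover $(-\infty,c)$, so goodness does not depend on $a$. By symmetry it does not depend on $c$. Lemma 4(b) supplies one good pair, so all pairs are good.

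Now suppose $t$ is uncovered at some profile $\mathbf x$. Lemma 2 gives $r$ such that $f(r-\varepsilon,\mathbf x_{-t})$ contains $r$ and leaves $t$ uncovered, for all small $\varepsilon>0$. By Theorem 1, no agent is to the right of $r$. By (1), the other agents are not all at $r$. So $x_k<r$ for some $k\ne t$.

Move everyone except $k$ and $t$ to $r$. For small $\varepsilon$, the resulting profile $(x_k,r-\varepsilon,r)$ has a facility at $r$ by Lemma 1, and one at $r-\varepsilon$ because all pairs are good. Agent $k$ then pays $r-\varepsilon-x_k>K\varepsilon$, contradicting (1).

Hence $t$ is a dictator. She is the only one, by the proof of Corollary 1. ∎
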